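# When are the returns of a stochastic volatility model ρ-mixing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A log-price is sampled at a fixed interval $\Delta$, and its variance is a hidden stationary diffusion $(V_t)$. The maximal correlation between the past and the future of $(V_t)$ either decays exponentially or equals 1 at every lag. We show that this alternative fails for the returns, which can be ρ-mixing when $(V_t)$ has no spectral gap. Assuming that certain boundary limits exist, we give a necessary and sufficient condition for this in terms of the drift and diffusion coefficients. On the state space $(0,\infty)$, the ρ-mixing coefficient of the returns converges to $\exp\{-\theta(\Delta/8)^{1/2}\}$, where $\theta\in[0,\infty]$ is explicit. For coefficients with power behaviour, we find the stretched exponential rate of decay and its exact constant.

*Keywords:* diffusion processes; hidden Markov models; maximal correlation; mixing; spectral gap; stochastic volatility

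## 1. Introduction

Consider the stochastic volatility model
$$dY_t=V_t^{1/2}\,dB_t,\qquad dV_t=b(V_t)\,dt+a(V_t)\,dW_t,$$
where $(V_t)$ is positive, stationary and unobserved. The data are the returns $Z_i=\Delta^{-1/2}(Y_{i\Delta}-Y_{(i-1)\Delta})$.

Genon-Catalot, Jeantheau and Larédo (2000), hereafter GJL, showed that $(Z_i)$ is a hidden Markov model and mixes at least as fast as $(V_t)$. They also gave a new proof of a criterion of Hansen and Scheinkman (1995) and Hansen *et al.* (1998). Set
$$\gamma=a'-2b/a.$$
If $\gamma$ stays away from 0 at both boundaries, then $\rho_V(t)=e^{-\lambda t}$ with $\lambda>0$. If $\gamma$ tends to 0 at a boundary, then $\rho_V(t)=1$ for every $t$. In the second case the comparison with $(V_t)$ says nothing about $\rho_Z$. We ask what $\rho_Z$ is in that case.

The later results known to us do not address this question. Carrasco and Chen (2002) extended the transfer of mixing from a hidden chain to its observations. Ferré *et al.* (2012) proved ρ-mixing for the increments of Markov additive processes, assuming a spectral gap. Chen *et al.* (2010) studied scalar diffusions without a gap, obtaining subexponential α- and β-mixing bounds and functions of the state with long memory. Slow decay of ρ-mixing coefficients, and limits in $(0,1)$, are known to be possible for general stationary sequences (see Bradley 2007). Neither can occur for a Markov chain (Bradley 2005, Theorem 3.3).

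The answer depends on the limit $\theta$ of $v\gamma^2(v)/a(v)$ at a boundary where $\gamma$ vanishes. On the state space $(0,\infty)$,
$$\lim_{k\to\infty}\rho_Z(k)=\exp\{-\theta\sqrt{\Delta/8}\}.$$
As an illustration, take $dV_t=\alpha(\beta-V_t^s)\,dt+cV_t^{1/2}\,dW_t$ with $\alpha,c>0$ and $2\alpha\beta\ge c^2$. For $s=1$ this is the model of Heston (1993).

| Exponent | Volatility | Returns |
|---|---|---|
| $1/2\le s\le 1$ | $\rho_V$ decays exponentially | $\rho_Z$ decays exponentially |
| $1/4<s<1/2$ | $\rho_V\equiv1$ | $-\log\rho_Z(k)\sim \text{const}\cdot k^{4s-1}$ |
| $s=1/4$ | $\rho_V\equiv1$ | $\rho_Z(k)\to\exp(-\sqrt{2\Delta}\,\alpha^2/c^3)$ |
| $0<s<1/4$ | $\rho_V\equiv1$ | $\rho_Z\equiv1$ |

Heuristically, the spectral gap is destroyed by rare and slow excursions of $(V_t)$. The returns locate these excursions only up to a Gaussian error, so a rare level is confused with nearby levels that are much more likely. At level $v$, this has the same effect as an additional time lag $\sqrt{8\Delta}\,v/a(v)$.

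Our upper bounds use coupling by change of measure (Arnaudon *et al.* 2006), a Hardy inequality, and exponential weights in the manner of Davies (1987). Our lower bounds use a function of the returns modelled on the linear filter of Kalman and Bucy (1961).

Section 2 gives the assumptions and the required facts on the hidden diffusion. Section 3 contains the limit, the criterion, the rate and a central limit theorem. Examples are treated in Section 4. Three estimates that are local to a boundary are proved in the Appendix.

## 2. Properties of the hidden diffusion

### 2.1. Notation and assumptions

The state space of $(V_t)$ is an interval $(l,r)\subset(0,\infty)$. Assumptions (A0)–(A5) are those of GJL.

**(A0)** The Brownian motions $B$, $W$ and the variable $V_0$ are independent.

**(A1)** On $(l,r)$, $b$ is $C^1$, $a$ is $C^2$ and positive, and both grow at most linearly.

**(A2)** The scale density $\mathsf s=\exp(-2\int b/a^2)$ is integrable at neither boundary, and $1/(a^2\mathsf s)$ is integrable on $(l,r)$.

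**(A3)** $V_0$ has the density $\pi$ proportional to $1/(a^2\mathsf s)$.

**(A4)** $a\pi$ tends to 0 at both boundaries.

**(A5)** $1/\gamma$ has a limit in $[-\infty,\infty]$ at both boundaries.

We call a boundary $e\in\{l,r\}$ *slow* if $\gamma(v)\to0$ as $v\to e$. By GJL (Theorem 2.6 and Propositions 2.7–2.8), $(V_t)$ is reversible, and $\rho_V\equiv1$ if and only if there is a slow boundary. We add one assumption of the same kind as (A5).

**(A6)** At each slow boundary $e$, the following limits exist in $[-\infty,\infty]$:
$$\chi_e=\lim_{v\to e}a(v)(1/\gamma)'(v),\qquad \theta_e=\lim_{v\to e}\frac{v\gamma^2(v)}{a(v)}.$$

Assumptions (A0)–(A6) are in force throughout. Fix $v_0\in(l,r)$ and put $x(v)=\int_{v_0}^v du/a(u)$. The next assumption is used only for rates.

**(A7)** There is at least one slow boundary. At each slow boundary $e$,
$$a(v)/v\sim c_e|x(v)|^{-\mu_e},\qquad \gamma^2(v)\sim g_e\,(a(v)/v)^{\kappa_e},$$
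where $c_e,g_e>0$, $0<\mu_e\le1$ and $0<\kappa_e<1$.

### 2.2. Reduction to a unit diffusion coefficient

Set $X_t=x(V_t)$. Except in Section 4, $\gamma$ is from now on regarded as a function of $x$. Then
$$dX_t=-\tfrac12\gamma(X_t)\,dt+dW_t .\tag{1}$$
The stationary density $p$ of $X$ satisfies $p'=-\gamma p$, and it tends to 0 at both ends by (A4). The scale density is $1/p$. Write $\log V_t=\psi(X_t)$, so that $\psi'=a(v)/v$, and set
$$\Lambda=\sqrt{\Delta/8}\;\gamma^2/|\psi'|,\qquad q=p/\gamma .$$
At a slow boundary, $(1/\gamma)'\to\chi_e$ and $\Lambda\to\theta_e\sqrt{\Delta/8}$.

Replacing $X$ by $-X$ exchanges the two ends. It preserves the form of (1) and these two limits, and it makes $\psi$ decreasing. We therefore write every argument about a single boundary at the right end, and denote by $\sigma=\pm1$ the sign of $\psi'$.

**Lemma 2.1.** *Let the right end be a slow boundary $e$.*

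*(i) This end is $x=+\infty$, $\gamma$ is positive near it, and $1/(x\gamma(x))\to\chi_e\in[0,1]$.*

*(ii) If $\chi_e=0$, then $\int^\infty p/\gamma^2<\infty$ and $P(X_0>x)\sim q(x)$.*

*(iii) If $e\in\{0,\infty\}$, then $\chi_e=0$ or $\theta_e=0$.*

**Proof.** At a finite end, a bounded $\gamma$ would make $1/p$ integrable, contrary to (A2). Near the end, $\gamma$ has a constant sign, which is positive because $p\to0$. L'Hôpital's rule gives the limit in (i). If $\chi_e>1$, then $p$ is not integrable.

If $\chi_e=0$, then $p$ decays faster than every power, $1/\gamma=o(x)$ and $q'\sim-p$. This gives (ii). If $\chi_e>0$ and $\theta_e>0$, then $\psi'=O(\gamma^2)=O(x^{-2})$. So $\psi$ has a finite limit, which gives (iii). □

At each slow end we fix $x_0>0$ such that $\gamma>0$ and $|\gamma'|\le2\gamma^2$ on $[x_0,\infty)$. Note that (A7) implies $\chi_e=0$ and $\theta_e=\infty$.

### 2.3. A Hardy inequality

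Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(p)$. The semigroup $(P_t)$ of $X$ is self-adjoint, with Dirichlet form $\frac12\|f'\|^2$. For large $z$, let $N_z$ be the union of those half-lines $\{x>z\}$, $\{x<-z\}$ that lead to a slow boundary.

**Lemma 2.2.** *Assume that $\chi_e=0$ at every slow boundary, and let $0<\varepsilon<1$. There are $z$ and $c>0$ such that*
$$(1-\varepsilon)\int_{N_z}\frac{\gamma^2}4f^2p+c\int_{N_z^c}f^2p\le\|f'\|^2 \tag{2}$$
*for every locally absolutely continuous $f\in L^2(p)$ that is orthogonal to some function $\xi$ with $0\le\xi\le1$ and $\int\xi p\ge1/2$.*

**Proof.** We may assume $\|f'\|=1$. Take $z_0$ close to the right end and put $f_0=f-f(z_0)$.

If this end is slow, expand $\int_{z_0}^y(f_0'-\gamma f_0/2)^2p\ge0$ and integrate the cross term by parts. The boundary term at $y$ is non-positive, so
$$\int_{z_0}^y(\gamma^2/4-\gamma'/2)f_0^2\,p\le\int_{z_0}^yf'^2p .$$
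Since $\gamma'=o(\gamma^2)$, the weight on the left exceeds $(1-\varepsilon/2)\gamma^2/4$ when $z_0$ is large.

If the end is not slow, (A4) and (A5) give $\gamma\ge c_0>0$ near it. The same computation with $f_0'-c_0f_0/2$ yields the weight $c_0^2/4$.

Let $\omega$ be continuous and positive, equal to $\gamma^2/4$ near the slow ends and to 1 near the others. Below, $C$ does not depend on $f$. The two inequalities give $\int\omega(f-f(0))^2p\le C$. As $\int p/\omega<\infty$, it follows that $\int|f-f(0)|p\le C$. Orthogonality to $\xi$ then gives $|f(0)|\le C$. Hence $\int\omega f^2p\le C$ and, for large $z$,
$$\Big(\int_{N_z}\omega f^2p\Big)^{1/2}\le(1-\varepsilon/2)^{-1/2}+C\Big(\int_{N_z}\omega p\Big)^{1/2}.$$
For large $z$, the first term of (2) is thus at most $1-\varepsilon/4$. Since $\omega$ is bounded below on $N_z^c$, (2) holds for small $c$. □

## 3. The ρ-mixing coefficient of the returns

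### 3.1. An expression for the coefficient

Extend the processes to negative times. In distribution,
$$Z_i=\bar V_i^{1/2}\zeta_i,\qquad \bar V_i=\frac1\Delta\int_{(i-1)\Delta}^{i\Delta}V_s\,ds,$$
where the $\zeta_i$ are independent standard Gaussian variables, independent of $X$. The coefficient $\rho_Z(k)$ is the supremum of the correlations between square-integrable functions of $(Z_i,i\le0)$ and of $(Z_i,i\ge k)$. It is non-increasing in $k$.

Let $\mathcal H$ be the space of square-integrable variables $F=F(Z_1,Z_2,\dots)$. Define
$$TF(x)=E_xF=E(F\mid X_0=x).$$

**Proposition 3.1.** *For $k\ge0$,*
$$\rho_Z(k+1)=\sup\{\|P_{k\Delta/2}TF\|^2:\ F\in\mathcal H,\ EF=0,\ EF^2=1\}.\tag{3}$$
*Moreover, every non-zero $F\in\mathcal H$ satisfies*
$$\rho_Z(k+1)\ge\frac{\langle TF,P_{k\Delta}TF\rangle}{EF^2}-P(F\ne0).\tag{4}$$

**Proof.** The Markov property and reversibility give
$$E[F(Z_0,Z_{-1},\dots)\,\tilde F(Z_{k+1},Z_{k+2},\dots)]=\langle P_{k\Delta/2}TF,\,P_{k\Delta/2}T\tilde F\rangle .$$
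This implies (3). For (4), centre $F$ and use $(EF)^2\le P(F\neq0)EF^2$. □

### 3.2. Bounds near a slow boundary

Let the right end be a slow boundary $e$ with $\chi_e=0$. A *gauge* is a pair of functions $(\ell,h)$ on $[x_0,\infty)$ of one of two types.

* **Type I.** $\ell$ is a finite constant with $0<\ell\le\theta_e\sqrt{\Delta/8}$, and $h=2\ell/\gamma$.
* **Type II.** (A7) holds, $\ell$ is the multiple of $x^{\mu_e(1-\kappa_e)}$ equivalent to $\Lambda$, and $h$ is the multiple of $x^{\mu_e(1-\kappa_e/2)}$ equivalent to $2\ell/\gamma$.

In both cases, $\ell_*=\inf\ell>0$, $h\to\infty$ and $h'\to0$. The gauge is *exact* if $\ell\sim\Lambda$. A point $x$ is a *record point* if $h(x)=\max_{[x_0,x]}h$. There are arbitrarily large record points, and in type II every point is one.

**Proposition 3.2.** *Take any gauge and $0<\varepsilon<1$. For all large $R$ and all $F\in\mathcal H$,*
$$\int_R^\infty(TF)^2e^{(1-\varepsilon)\ell}p\le E[F^2;X_0>0].$$

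**Proposition 3.3.** *Take an exact gauge and $\varepsilon>0$. There is a constant $C_2$ such that, for all large record points $x$ and all $k\ge0$,*
$$\rho_Z(k+1)\ge\exp\{-(1+\varepsilon)(\ell(x)+\gamma^2(x)k\Delta/8)\}-q(x)e^{C_2\ell(x)}.$$

**Proposition 3.4.** *If $\theta_e=0$ at some slow boundary, then $\rho_Z(k)=1$ for all $k$, whatever the value of $\chi_e$.*

These three propositions are proved in the Appendix. When both boundaries are slow, the two bounds given by Proposition 3.2 involve disjoint events, so their sum is at most $EF^2$.

### 3.3. The limit and the criterion

Let $\theta$ be the minimum of $\theta_e$ over the slow boundaries, with $\theta=\infty$ if there are none.

**Theorem 3.1.** *Assume that $(l,r)=(0,\infty)$ or, more generally, that each slow boundary has $\chi_e=0$ or $\theta_e=0$. Then*
$$\lim_{k\to\infty}\rho_Z(k)=\exp\{-\theta\sqrt{\Delta/8}\}.$$

**Proof.** The first hypothesis implies the second by Lemma 2.1(iii). Proposition 3.4 covers the case $\theta=0$. So assume $\theta>0$, in which case all the $\chi_e$ vanish.

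Take a finite constant $\ell$ with $0<\ell\le\theta\sqrt{\Delta/8}$, and take $R$ large. Let $F\in\mathcal H$ and $f\in L^2(p)$ be centred, with norm 1. Proposition 3.2 gives
$$\|1_{N_R}TF\|\le e^{-(1-\varepsilon)\ell/2}.$$
Lemma 2.2 with $\xi=1$ and the spectral theorem give
$$\|1_{N_R^c}P_tf\|^2\le C_R\|(P_tf)'\|^2\le C_R/t.$$
Therefore
$$\langle P_tTF,f\rangle=\langle TF,P_tf\rangle\le e^{-(1-\varepsilon)\ell/2}+(C_R/t)^{1/2}.$$
By (3), $\lim\rho_Z(k)\le e^{-(1-\varepsilon)\ell}$. The upper bound follows by varying $\varepsilon$ and $\ell$.

If $\theta<\infty$, then $\ell=\theta\sqrt{\Delta/8}$ defines an exact gauge at a boundary where $\theta_e=\theta$. Fix $k$ and let $x\to\infty$ in Proposition 3.3. Since $\gamma(x)\to0$ and $q(x)\to0$, we obtain $\rho_Z(k+1)\ge e^{-\ell}$. □

The limit tends to 1 as $\Delta\to0$ whenever $\theta<\infty$. The ρ-mixing property itself does not depend on $\Delta$.

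**Theorem 3.2.** *For any state space $(l,r)$, the returns are ρ-mixing if and only if $\chi_e=0$ and $\theta_e=\infty$ at every slow boundary.*

**Proof.** By Theorem 3.1, it remains to exclude ρ-mixing when some $\chi_e>0$. Put
$$I_i=1\{|Z_i|\le1\}-P(|Z_1|\le1),\qquad M_n=I_1+\dots+I_n.$$
Shao (1995, Theorem 1.1) proved that the sums of a bounded, centred, stationary ρ-mixing sequence satisfy, for each $j\ge2$,
$$E|M_n|^j\le Cn^{j/2}\exp\Big\{C\sum_{i\le\log_2 n}\rho(2^i)\Big\}+Cn\exp\Big\{C\sum_{i\le\log_2 n}\rho^{2/j}(2^i)\Big\}.$$
If the returns were ρ-mixing, the right-hand side would be $n^{j/2+o(1)}$.

Now $E(I_i\mid X)$ is a strictly decreasing function of $\bar V_i$ with mean zero. This function is therefore bounded away from 0 near $l$ and near $r$. So there are $x_1$ and $c>0$ such that $|E(M_n\mid X)|\ge cn$ whenever $X$ stays above $x_1$ on $[0,n\Delta]$.

We may assume $\gamma\le1$ above $x_1$. Then, for large $n$, this event has probability at least $\frac12P(X_0\ge x_1+n\Delta)$. As $\gamma=O(1/x)$, this probability exceeds $n^{-C'}$ for some $C'$. Hence $E|M_n|^j\ge c^jn^{j-C'}$, which is a contradiction for large $j$. □

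One case is left out of Theorem 3.1, namely a finite, non-zero slow boundary with $\chi_e>0$ and $\theta_e>0$. There the limit is positive by Theorem 3.2, but we do not compute it.

### 3.4. The rate of convergence

Under (A7), define
$$m_e(t)=\min_{y>0}\frac{g_e}{8y^{\kappa_e}}\big(t+\sqrt{8\Delta}\,y\big)=\frac{g_e(8\Delta)^{\kappa_e/2}}{8\,\kappa_e^{\kappa_e}(1-\kappa_e)^{1-\kappa_e}}\;t^{1-\kappa_e}.\tag{5}$$
Let $m(t)$ be the minimum of $m_e(t)$ over the slow boundaries.

**Theorem 3.3.** *Under (A7), $-\log\rho_Z(k)\sim m(k\Delta)$ as $k\to\infty$.*

**Proof.** Put $t=k\Delta$ and use the type II gauges. As $x$ tends to a slow end, $\ell(x)+\gamma^2(x)t/8$ is equivalent, uniformly in $t$, to the function minimized in (5), evaluated at $y=1/|\psi'(x)|$.

*Lower bound for $\rho_Z$.* Choose the boundary and the point $x=x(t)\to\infty$ that correspond to the minimum. Then $\ell+\gamma^2t/8\sim m(t)$ and $\ell\sim\kappa_em(t)$. Moreover, $-\log q(x)$ has order $x\gamma(x)$, while $\ell\sim h\gamma/2=o(x\gamma)$. The last term in Proposition 3.3 is therefore negligible compared with the first.

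*Upper bound for $\rho_Z$.* Let $0<\varepsilon<1/2$, and let $z,c$ be given by Lemma 2.2 for $\varepsilon/2$. Since $\ell'=O(\ell/x)=o(\gamma)$, we can choose $R\ge z$ such that Proposition 3.2 applies and, on $N_R$,
$$\ell'^2\le\varepsilon\gamma^2/2,\qquad \ell+\gamma^2t/8\ge(1-\varepsilon)m(t).$$
Put $M=(1-2\varepsilon)m(t)$. Let $w=0$ outside $N_R$, and let $w=\min\{M,(1-\varepsilon)(\ell-\ell(\pm R))\}$ on each half-line of $N_R$. For a centred $F\in\mathcal H$ with norm 1, and for $0\le s\le t/2$, set
$$w_s=w+\frac{2s}t(M-w),\qquad f_s=e^{w_s/2}P_sTF .$$
The weights $w_s$ are bounded and Lipschitz. Differentiating and using the Dirichlet form, we get
$$\frac d{ds}\|f_s\|^2=\int Q_sf_s^2\,p-\|f_s'\|^2,\qquad Q_s=\frac2t(M-w)+\frac14w_s'^2 .$$

For large $t$, we have $M-w\le(1-\varepsilon)\gamma^2t/8$ on $N_R$. Hence $Q_s\le(1-\varepsilon/2)\gamma^2/4$ there. Outside $N_R$, $Q_s=2M/t\to0$. So, for large $t$, $Q_s$ is everywhere below the weight appearing in (2).

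Furthermore, $f_s$ is orthogonal to $\xi=\exp\{-(1-2s/t)w/2\}$. This function lies in $[0,1]$ and equals 1 outside $N_R$, so Lemma 2.2 applies. It shows that $\|f_s\|$ is non-increasing. Consequently,
$$e^M\|P_{t/2}TF\|^2\le\int(TF)^2e^wp\le2,$$
by Proposition 3.2 on $N_R$ and by $\|TF\|\le1$ elsewhere. Now (3) gives $\rho_Z(k+1)\le2e^{-M}$. □

### 3.5. A limit theorem

Theorem 3.3 of GJL requires a moment of order $2+\delta$. Under (A7), a second moment is enough, although the volatility has no spectral gap.

**Corollary 3.1.** *Assume (A7). Let $\Phi_i=\varphi(Z_{i+1},\dots,Z_{i+d})$ with $E\Phi_0^2<\infty$. Then the series $\Sigma=\sum_{i\in\mathbb Z}\operatorname{cov}(\Phi_0,\Phi_i)$ converges absolutely, and $n^{-1/2}\sum_{i=0}^{n-1}(\Phi_i-E\Phi_0)$ converges in distribution to $\mathcal N(0,\Sigma)$.*

**Proof.** By Theorem 3.3, the ρ-mixing coefficients of $(\Phi_i)$ are summable. This gives the first claim, and the second when $\Sigma=0$. When $\Sigma>0$, apply Ibragimov (1975): a square-integrable stationary sequence obeys the central limit theorem if $\sum_k\rho(2^k)<\infty$ and the variance of its partial sums diverges. □

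## 4. Application to some volatility models

### 4.1. Sublinear mean reversion

On $(0,\infty)$, let
$$dV_t=\alpha(\beta-V_t^s)\,dt+cV_t^\nu\,dW_t,\qquad \tfrac12\le\nu<1,\quad 2\nu-1<s\le1 .$$
Assume $\alpha,\beta,c>0$, and $2\alpha\beta\ge c^2$ if $\nu=1/2$. Then
$$\gamma(v)=c\nu v^{\nu-1}+(2\alpha/c)(v^s-\beta)v^{-\nu},$$
and (A1), (A2) and (A4)–(A6) hold. The boundary 0 is never slow. The boundary $\infty$ is slow exactly when $s<\nu$. In that case $\chi_\infty=0$, and the equivalences in (A7) hold with
$$\mu=1,\qquad\kappa=\frac{2(\nu-s)}{1-\nu},\qquad g=4\alpha^2c^{-2-\kappa}.$$

The volatility is therefore ρ-mixing if and only if $s\ge\nu$. The returns are ρ-mixing if and only if
$$s>(3\nu-1)/2 .$$
Between the two thresholds, $0<\kappa<1$ and Theorem 3.3 gives the rate. At $s=(3\nu-1)/2$, we have $\theta=4\alpha^2/c^3$. Below this value, $\theta=0$. The table in the Introduction is the case $\nu=1/2$.

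### 4.2. Prescribed marginal distributions

Let $\pi$ be a gamma density with shape at least 1 and rate $\lambda$, as in Heston's model. For $s>0$, take
$$a^2(v)=c^2v(1+v)^{-1-2s},\qquad b=(a^2\pi)'/(2\pi).$$
Only the boundary $\infty$ is slow, and $\gamma(v)\sim\lambda cv^{-s}$ there. The returns are ρ-mixing for $s<1$, with $\kappa=2s/(1+s)$. For $s=1$, $\rho_Z(k)\to\exp(-\lambda^2c\sqrt{\Delta/8})$. For $s>1$, $\rho_Z\equiv1$. Thus every limit in $[0,1]$ occurs with the same marginal law for the volatility.

Heavy tails behave differently. Suppose that $r=\infty$ is slow and $\theta_r>0$. Then $\chi_r=0$ and $\psi'=o(\gamma)$, so $e^{j\psi}p$ is integrable for every $j>0$. Hence all moments of $V_0$ are finite. If some moment is infinite, as for the inverse gamma law, a slow boundary at infinity therefore forces $\rho_Z\equiv1$.

## Appendix

We work at a slow right end. The symbols $P$ and $E$ without a subscript refer to the stationary process.

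### A.1. Preliminary estimates

Let $c_1,\dots,c_n\in[0,1/N]$ have sum 1, and let $x>x_0$. Put
$$\tau=n\Delta,\qquad X^*=\sup_{s\le\tau}X_s,\qquad\hat v=\sum c_iZ_i^2,\qquad\hat\zeta=\sum c_i\zeta_i^2,\qquad\Psi=\sigma(\log\hat v-\psi(x)).$$

The function $\mathcal K(t)=\log Ee^{t\zeta_1^2}$ is convex and vanishes at 0, so $\sum\mathcal K(tc_i)\le N\mathcal K(t/N)$. Chernoff's bound gives $P(\pm\log\hat\zeta\ge s)\le\exp\{-N(e^{\pm s}-1\mp s)/2\}$ for $s>0$. Hence
$$P(|\log\hat\zeta|\ge s)\le2\exp\{-N\min(s,s^2)/6\}.\tag{6}$$

For $y'<y$, we also have
$$P(X_0\le y',\,X^*\ge y)\le\frac\tau2\Big(\int_{y'}^y\frac1p\Big)^{-1},\tag{7}$$
and the same bound holds for downward crossings. Indeed, let $L$ be the local time of $X$ at $y'$. By the Itô–Tanaka formula, $\int_{y'}^{X_t\vee y'}(1/p)-L_t/(2p(y'))$ is a local martingale. Stop it at time $\tau$ or when $X$ hits $y$. Then use $EL_\tau\le\tau p(y')$, which follows from the occupation formula and Fatou's lemma.

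The next lemma shows that a path staying well below $x$ rarely produces returns typical of $x$. For $y\le x$, put $U(y)=\int_{y\vee x_0}^x\gamma$.

**Lemma A.1.** *Suppose that $|\psi'|\ge H\gamma$ on $[x_0,x]$. Let $u>0$, and suppose that $\Theta=NH\min(1,Hu)/24\ge4$. Then*
$$P\big(X^*\le x,\ U(X^*)\ge u,\ \Psi\ge-Hu/2\big)\le C_0\,q(x)(1+\tau\gamma^2(x))\,e^{-(\Theta-3)u},$$
*where $C_0$ depends only on the diffusion and on $x_0$.*

**Proof.** On $[x_0,x]$, we have $p(y)=p(x)e^{U(y)}$ and $|\log(\gamma(y)/\gamma(x))|\le2U(y)$. We first show that, for $w\ge0$,
$$P(X^*\le x,\ U(X^*)\le w)\le Cq(x)(1+\tau\gamma^2(x))e^{3w}.\tag{8}$$
If $w+1>U(x_0)$, then $q(x)e^{3w}\ge e^{-3}q(x_0)$, and (8) is trivial. Otherwise, take $y'<y$ in $[x_0,x]$ with $U(y)=w$ and $U(y')=w+1$. Using $U$ as the variable of integration gives
$$P(y'<X_0\le x)\le q(x)e^{3(w+1)},\qquad\int_{y'}^y\frac1p\ge\frac{e^{-3(w+1)}}{p(x)\gamma(x)}.$$
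Thus (8) follows from (7).

Since $\sigma\psi$ is increasing, $\Psi\le-HU(X^*)+|\log\hat\zeta|$ on $\{X^*\le x\}$. Consider the part of the event in the lemma where $u+j\le U(X^*)<u+j+1$. It requires $|\log\hat\zeta|\ge H(u+j)/2$. By (6), this has probability at most $2e^{-\Theta(u+j)}$, independently of $X$. Multiply by (8) with $w=u+j+1$ and sum over $j\ge0$. □

### A.2. Proof of Proposition 3.4

Let $x\to\infty$ through points where $\gamma(x)=\min_{[x_0,x]}\gamma$, and write $\bar\gamma=\gamma(x)$. For $|y-x|\le1/(4\bar\gamma)$, both $\gamma(y)/\bar\gamma$ and $p(y)/p(x)$ lie in $[1/2,2]$. In particular, $P(X_0>x)\ge q(x)/8$.

Fix $0<\varepsilon<1/8$ and take
$$J=[x-\varepsilon/\bar\gamma,\,x+\varepsilon/\bar\gamma],\qquad N=n=\lceil\varepsilon^2/\bar\gamma^2\rceil,\qquad c_i=1/n,\qquad F=1\{\Psi>0\}.$$
Let $H$ be the infimum of $|\psi'|/\gamma$ on $[x_0,x+\varepsilon/\bar\gamma]$. On this interval $\gamma\ge\bar\gamma/2$. Since $\bar\gamma\to0$ and $|\psi'|/\gamma^2\to\infty$ at infinity, we get $H/\bar\gamma\to\infty$. Hence $n\min(H,H^2)\to\infty$.

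There are three possibilities for the path of $X$ on $[0,\tau]$.

* It meets $J$. We have $P(|X_0-x|\le2\varepsilon/\bar\gamma)\le8\varepsilon q(x)$, and (7) applies to the other starting points. So this case has probability at most $(8+3\Delta)\varepsilon q(x)$.
* It stays below $J$. By Lemma A.1 with $u=\varepsilon/2$, this occurs together with $F=1$ with probability $o(q(x))$.
* It stays above $J$. Then $\Psi\ge H\varepsilon/2-|\log\hat\zeta|$. By (6), this occurs together with $F=0$ with probability $o(P(X_0>x))$.

For large $x$, therefore, $P(F\ne1\{X_0>x\})\le C\varepsilon P(X_0>x)$, where $C$ does not depend on $\varepsilon$. For fixed $k$, the first case gives the same bound for $P(1\{X_0>x\}\ne1\{X_{k\Delta}>x\})$.

By reversibility and stationarity, $F(Z_0,Z_{-1},\dots)$ and $F(Z_{k+1},Z_{k+2},\dots)$ both approximate $1\{X_0>x\}$ in $L^2$, with relative error $O(\varepsilon^{1/2})$. Their correlation tends to 1 when $x\to\infty$ and then $\varepsilon\to0$. □

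### A.3. Local scales

Fix a gauge and constants $K\ge1$, $C>0$. In the rest of the Appendix, $\ell$, $h$ and $q$ are evaluated at $x$. All remainders refer to $x\to\infty$ with the constants fixed, and they are uniform over the points and paths considered. Put
$$\eta=\ell/h^2,\qquad n=\lceil K/(\eta\Delta)\rceil,\qquad\tau=n\Delta,\qquad\ell_K=\ell\coth K\le2\ell .$$
Then $\eta\to0$, $\eta h\to0$ and $\eta\tau\to K$. For $y=x+uh$ with $u$ bounded, the definition of a gauge gives
$$\gamma(y)\sim2\eta h,\qquad p(y)=p(x)e^{-2u\ell+o(\ell)},\qquad|\psi'(y)|\le(1+o(1))\sqrt{2\Delta}\,\eta .\tag{9}$$
For an exact gauge, $|\psi'(y)|\sim\sqrt{2\Delta}\,\eta$.

Let $G=\{\sup_{s\le\tau}|X_s-x|<Ch\}$. The Gaussian maximal inequality shows that, for $|u|<C-3K$ and large $x$,
$$P_{x+uh}(G^c)\le2\exp\{-(C-|u|-3K)^2\ell/(3K)\}.\tag{10}$$
This remains true if a drift bounded by $\eta h$ is added to (1).

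Finally, let $\delta(s)=\sinh(\eta(\tau-s))/\sinh(\eta\tau)$ on $[0,\tau]$, and let $\delta=0$ afterwards. Since $\ddot\delta=\eta^2\delta$ on $[0,\tau]$,
$$h^2\int_0^\tau(\dot\delta^2+\eta^2\delta^2)=\ell\coth(\eta\tau)=\ell_K+o(\ell).\tag{11}$$

### A.4. Proof of Proposition 3.2

We compare the returns from the starting point $x$ with those from the more likely starting point $x-h$.

Under $P_x$, put $\tilde X_s=X_s-h\delta(s)$. Let $\tau'$ be the minimum of $\tau$ and the exit time of $X$ from $(x-Ch,x+Ch)$. Define
$$\beta_s=-h\dot\delta(s)+\tfrac12\big(\gamma(\tilde X_s)-\gamma(X_s)\big),\qquad D=\exp\Big(-\int_0^{\tau'}\beta\,dW-\frac12\int_0^{\tau'}\beta^2ds\Big).$$
Under $D\cdot P_x$, the process $W+\int_0^{\cdot\wedge\tau'}\beta\,ds$ is a Brownian motion. On $G$, the path $\tilde X$ is the solution of (1) that is driven by this Brownian motion and starts at $x-h$. Writing $\nu_X$ for the conditional law of $(Z_i,i\ge1)$ given the path $X$, we obtain
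$$E_x[D\,\nu_{\tilde X}(F^2);G]\le E_{x-h}F^2.\tag{12}$$
By (9), $\int_0^{\tau'}\beta^2\le h^2\int\dot\delta^2+o(\ell)$. Hence
$$E_xD^{-1}\le\exp\Big\{h^2\int\dot\delta^2+o(\ell)\Big\}.\tag{13}$$

The laws $\nu_X$ and $\nu_{\tilde X}$ are products of centred Gaussian laws. Their variance ratios $r_i$ equal 1 for $i>n$. On $G$, (9) gives
$$|\log r_i|\le(1+o(1))\sqrt{2\Delta}\,\eta h\,\delta((i-1)\Delta)=o(1).$$
Therefore, on $G$,
$$\int\Big(\frac{d\nu_X}{d\nu_{\tilde X}}\Big)^2d\nu_{\tilde X}=\prod_{i\le n}\big(1-(r_i-1)^2\big)^{-1/2}\le\exp\Big\{\eta^2h^2\int\delta^2+o(\ell)\Big\}.\tag{14}$$
By the Cauchy–Schwarz inequality, $\nu_X(F)^2$ is at most $\nu_{\tilde X}(F^2)$ times the quantity (14). Apply the same inequality under $P_x$, writing $1=D^{-1/2}D^{1/2}$. With (11)–(13), this gives the Harnack-type inequality
$$\big(E_x[F;G]\big)^2\le e^{\ell_K+o(\ell)}E_{x-h}F^2 .$$

Choose $K$ with $\coth K\le1+\varepsilon/4$. Recall that $p(x)=p(x-h)e^{-2\ell+o(\ell)}$ and $h'\to0$. For large $x$, it follows that
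$$\big(E_x[F;G]\big)^2e^{(1-\varepsilon)\ell}p(x)\le e^{-\varepsilon\ell_*/2}\,(E_{x-h}F^2)\,p(x-h)\,(1-h'(x)).$$
By (10), we can choose $C$ such that, for large $x$,
$$\big(E_x[F;G^c]\big)^2e^{\ell}\le e^\ell P_x(G^c)\,E_xF^2\le(1-e^{-\varepsilon\ell_*/4})^2E_xF^2 .$$
Integrate the first bound over $x>R$, using the change of variable $y=x-h(x)>0$. Integrate the second against $p$. The square roots of the two constants add up to 1, so Minkowski's inequality gives the result. □

### A.5. Proof of Proposition 3.3

Let $\varepsilon$ be small. Choose $K$ with $\coth K\le1+\varepsilon$. Large constants $A$, $C_1$ and $C$ will then be chosen in this order.

Take $c_i=\delta((i-1)\Delta)-\delta(i\Delta)$. These weights have sum 1 and are bounded by $1/N=2\Delta\eta$. With $v=e^{\psi(x)}$, define
$$S=\frac{\sigma h}{\sqrt{2\Delta}}\Big(\frac{\hat v}v-1\Big)+\eta\ell\int_0^\tau\delta,\qquad F=e^S\,1\{|S|\le A\ell\}.$$
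Note that $\eta\int\delta\le1$. We apply (4) to $F$.

*Step 1: exponential moments of $S$.* Start $X$ at $y=x+uh$, with $|u|<C$. The gauge is exact, so on $G$
$$\frac{\sigma h}{\sqrt{2\Delta}}\Big(\frac{V_s}v-1\Big)=\eta h(X_s-x)+o(\ell),\qquad s\le\tau .$$
On the $i$th sampling interval, $|c_i/\Delta+\dot\delta|\le\Delta\eta^2$. Moreover, $-\int\dot\delta(s)(X_s-x)\,ds=uh+\int\delta\,dX$. By (1) and (9), we get on $G$
$$E(S\mid X)=u\ell+\eta h\int_0^\tau\delta\,dW+o(\ell).$$

Next, $S-E(S\mid X)=\sum s_i(\zeta_i^2-1)$, where $s_i=\sigma hc_i\bar V_i/(v\sqrt{2\Delta})$. On $G$, we have $\max|s_i|\to0$ and $\sum s_i^2=\frac12h^2\int\dot\delta^2+o(\ell)$. Since $\log Ee^{s(\zeta_1^2-1)}=s^2+O(|s|^3)$, (11) yields, for $j=1,2,3$,
$$E_y[e^{jS};G]=\exp\{ju\ell+j^2\ell_K/2+o(\ell)\}\;P_y^{(j)}(G).\tag{15}$$
Here $P_y^{(j)}$ is the law under which $W$ has the drift $j\eta h\delta$.

*Step 2: the contribution of $G$ to $EF^2$.* We have $F^2\le\min(e^{2S},e^{A\ell+S},e^{A\ell+3S})$. By (9) and (15),
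$$\begin{aligned}E[F^2;G]&\le p(x)h\,e^{2\ell_K+o(\ell)}\int_{\mathbb R}\min\{1,e^{(A-u)\ell},e^{(A+5+u)\ell}\}\,du\\&=p(x)h\,e^{2\ell_K+o(\ell)}(2A+5+2/\ell).\end{aligned}\tag{16}$$

*Step 3: the contribution of $G^c$.* The function $h|\psi'|/\gamma$ has a positive limit, and $x$ is a record point. So $|\psi'|\ge H\gamma$ on $[x_0,x]$ with $H=H_0/h$, where $H_0>0$ does not depend on $x$.

Let $E_1=\{X^*\le x-C_1h,\ F\ne0\}$. On this event, for large $x$,
$$U(X^*)\ge C_1\ell,\qquad\Psi\ge-2\sqrt{2\Delta}\,(A+1)\ell/h .$$
The second inequality follows from $S\ge-A\ell$ and $\ell/h\to0$. For large $C_1$, Lemma A.1 applies with $u=C_1\ell$ and $\Theta=H_0^2C_1/(48\Delta)$. Since $\tau\gamma^2(x)\sim4K\ell$, it gives
$$P(E_1)\le C_0\,q\,(1+5K\ell)e^{-C_1\ell}.\tag{17}$$

For each fixed real $u$, apply (7) with $y=x+uh$ and $y'=y-h$, and use Lemma 2.1(ii) to bound $P(X_0>y')$. For large $x$, this gives
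$$P(X^*\ge x+uh)\le(K+2)\,q\,e^{(3-2u)\ell}.\tag{18}$$
By (17), and by (18) with $u=-C_1$, there is a constant $C_2$ such that
$$P(F\ne0)\le q\,e^{C_2\ell}.\tag{19}$$

Let $E_2$ be the event that $X$ visits both $x-C_1h$ and $x-Ch$ during $[0,\tau]$. By reversibility and the strong Markov property,
$$P(E_2)\le2P(X^*\ge x-C_1h)\,P_{x-C_1h}(G^c).$$
The event $G^c\cap\{F\ne0\}$ is contained in $E_1\cup E_2\cup\{X^*\ge x+Ch\}$. Also $q\le p(x)h/\ell_*$ for large $x$. By (10), (17) and (18), we can therefore choose $C_1$ and then $C$ so that this union has probability at most $p(x)he^{-2A\ell}$. Then $E[F^2;G^c]\le p(x)h$. Together with (16), this gives
$$EF^2\le p(x)h\,e^{2\ell_K+o(\ell)}(2A+6+2/\ell_*).\tag{20}$$

*Step 4: a lower bound for $TF$.* We have $F\ge e^S-e^{2S-A\ell}-e^{-A\ell}$ and $F\ge0$. For $y=x+uh$ with $|u|\le(1-\varepsilon)A$, (15) gives
$$TF(y)\ge e^{u\ell+\ell_K/2}\big\{e^{o(\ell)}P_y^{(1)}(G)-2e^{(4-\varepsilon A)\ell}\big\}.$$
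The bound (10) applies to $P_y^{(1)}$. For large $A$, $C$ and $x$, the term in braces is therefore at least $e^{-\varepsilon\ell/2}$. By (9),
$$TF(y)\ge e^{\ell_K/2-\varepsilon\ell}\,(p(x)/p(y))^{1/2}.$$

Fix a smooth function $\phi$, depending only on $\varepsilon$, with values in $[0,1]$, support in $[-1+\varepsilon,1-\varepsilon]$ and $\int\phi^2\ge2-4\varepsilon$. Put
$$f(y)=(p(x)/p(y))^{1/2}\,\phi\big((y-x)/(Ah)\big).$$
Then $TF\ge e^{\ell_K/2-\varepsilon\ell}f\ge0$ everywhere, and $\|f\|^2\ge2A(1-2\varepsilon)p(x)h$. Since $(p^{-1/2})'=\frac12\gamma p^{-1/2}$ and $1/h\sim\gamma(x)/(2\ell)$, we also have $\|f'\|\le\frac12(1+\varepsilon)\gamma(x)\|f\|$ for large $A$ and $x$. Jensen's inequality for the spectral measure of $f$ gives, for every $t\ge0$,
$$\langle f,P_tf\rangle\ge\|f\|^2\exp\{-(1+\varepsilon)^2\gamma^2(x)t/8\}.$$

The operator $P_t$ preserves positivity. With (20), we conclude that
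$$\frac{\langle TF,P_tTF\rangle}{EF^2}\ge\frac{2A(1-2\varepsilon)}{2A+6+2/\ell_*}\exp\{-\ell_K-2\varepsilon\ell+o(\ell)-(1+\varepsilon)^2\gamma^2(x)t/8\},$$
where the remainder does not depend on $t$. For large $A$, the first factor exceeds $1-3\varepsilon$. As $\ell\ge\ell_*$, the right-hand side is at least $\exp\{-(1+O(\varepsilon))(\ell+\gamma^2(x)t/8)\}$. Since $\varepsilon$ is arbitrary, (4) and (19) complete the proof. □
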